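\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\oD}{\overline{D}}
\allowdisplaybreaks
\begin{document}
\title{Rate-Dependent Asymptotics of Channel Polarization for Nonlinear and Non-Binary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hassani, Mori, Tanaka and Urbanke found the second-order, rate-dependent term in the speed of polarization for binary linear kernels. We prove the corresponding Gaussian law for every kernel, linear or not, on any finite alphabet, that polarizes all channels to the two extremes and has a positive exponent. There is one law for the almost perfect channels and one for the almost useless channels. Each has its own exponent and its own nondegeneracy condition on the channel.

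When both exponents are positive, the error of the Gaussian approximation after $n$ steps is $O(\log n/\sqrt n)$. At a fixed rate below the symmetric capacity, this determines the logarithm of the successive cancellation error probability up to a factor polylogarithmic in the block-length. The constants in the law are in general not given by the one-step partial distances: we construct polarizing kernels of size two, over large alphabets, whose exponents are arbitrarily close to $1$.
\end{abstract}

\section{Introduction}
\subsection{Polar Codes}
Ar{\i}kan's polar codes \cite{Ari09} achieve the symmetric capacity of a memoryless channel by applying one small transformation recursively. This transformation was originally a binary $2\times2$ matrix. It was later allowed to be a larger matrix \cite{KSU}, a matrix over a finite field \cite{MT14}, or a nonlinear map \cite{MT10,PSLEV}.

We use the general definition of \cite{MT10}. Let $\cX$ be an alphabet of size $q\ge2$. A \emph{kernel} of size $\ell\ge2$ is a bijection $g:\cX^\ell\to\cX^\ell$. No algebraic structure is assumed.

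\subsection{Channel Polarization}
All channels have input alphabet $\cX$ and uniformly distributed input. They need not be symmetric. We write sums over the outputs, to be read as integrals for continuous outputs. Let $I(W)\in[0,1]$ be the mutual information of $W$ in base $q$, and let $P_e(W)$ be its maximum-likelihood error probability. Put
\[
Z_{a,a'}(W)=\sum_y\sqrt{W(y|a)W(y|a')},\qquad Z(W)=\max_{a\ne a'}Z_{a,a'}(W),
\]
\[
T(W)=\max_{a,a'}\frac12\sum_y|W(y|a)-W(y|a')|.
\]
For a constant $C$ depending only on $q$,
\begin{equation}\label{eq:std}
Z^2/C\le P_e\le CZ,\qquad Z^2/C\le 1-I\le CZ,\qquad T^2/C\le I\le CT .
\end{equation}
The bounds involving $Z$ are standard (see \cite{STA,MT10,MT14}). Those involving $T$ follow from Pinsker's inequality and the $\chi^2$ bound on divergence. Thus $Z$ is small for almost perfect channels and $T$ is small for almost useless ones.

Take $U_0^{\ell-1}$ uniform and send $g(U_0^{\ell-1})$ through $\ell$ copies of $W$. The channel from $U_i$ to $(Y_0^{\ell-1},U_0^{i-1})$ is denoted by $W^i$. For a word $w$ over $\{0,\dots,\ell-1\}$, define $W^w$ by $W^{wi}=(W^w)^i$. The polarization process is $W_n=W^{B_0^{n-1}}$, where the letters $B_0,B_1,\dots$ are independent and uniform. By the chain rule, $I(W_n)$ is a martingale. We call $g$ \emph{polarizing} if, for every $W$, its limit lies in $\{0,1\}$ almost surely. The limit then equals $1$ with probability $I(W)$.

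We also need a direct description of $W^w$. For $x\in\cX^{\ell^{|w|}}$ we define a symbol $U_w(x)$ and side information $S_w(x)$. For the empty word, the symbol is $x$ and there is no side information. For the word $wi$, cut $x$ into $\ell$ equal blocks $x^{(j)}$ and set
\[
u_0^{\ell-1}=g^{-1}\bigl(U_w(x^{(0)}),\dots,U_w(x^{(\ell-1)})\bigr),\qquad
U_{wi}(x)=u_i,\qquad S_{wi}(x)=\bigl((S_w(x^{(j)}))_j,\,u_0^{i-1}\bigr).
\]
Let $X$ be uniform, and let $Y$ be the result of sending its coordinates through $W$. By induction, $U_w=U_w(X)$ is uniform and independent of $S_w=S_w(X)$, and $W^w$ is the channel from $U_w$ to $(Y,S_w)$.

The polar code of length $N=\ell^n$ and rate $R$ places the message in the symbols $U_w$, $w\in\mathcal I$, where $\mathcal I$ consists of the $\lceil NR\rceil$ words of length $n$ with the smallest $Z(W^w)$. The other symbols are uniform and known to the decoder. The successive cancellation (SC) decoder treats the words in lexicographic order. It fails exactly when a decoder supplied with the correct earlier symbols makes an error, so
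\begin{equation}\label{eq:sc}
\max_{w\in\mathcal I}P_e(W^w)\le \PP_e^{\rm SC}(N,R)\le\sum_{w\in\mathcal I}P_e(W^w).
\end{equation}

\subsection{Problem Formulation and Relevant Work}
We ask for the distributions of $Z(W_n)$ and $T(W_n)$ near zero. They will be described by the following quantities. Here $d_H$ is Hamming distance, $X_J$ is the restriction of $X$ to a set $J$ of coordinates, and $\VV$ denotes variance.

\begin{definition}[Partial Distances of a Word]
Let
\begin{align*}
D_w&=\min\{d_H(x,x'):S_w(x)=S_w(x'),\ U_w(x)\ne U_w(x')\},\\
D_w^\perp&=\min\{|J|: U_w\text{ is not independent of }(S_w,X_J)\}.
\end{align*}
The \emph{exponent} and the \emph{second exponent} of $g$ are
\[
E(g)=\lim_{n\to\infty}\frac1n\EE\bigl[\log_\ell D_{B_0^{n-1}}\bigr],\qquad
V(g)=\lim_{n\to\infty}\frac1n\VV\bigl[\log_\ell D_{B_0^{n-1}}\bigr].
\]
The dual quantities $E^\perp(g)$ and $V^\perp(g)$ are defined in the same way from $D_w^\perp$.
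\end{definition}

For a binary matrix, $D_w$ is the product of the usual partial distances along $w$. Then $E(g)$ and $V(g)$ are the mean and the variance of $\log_\ell D_{B_0}$. The role of $E(g)$ in this case was established in \cite{AT09,KSU}. Our starting point is the following refinement by Hassani, Mori, Tanaka and Urbanke, in which $Q$ is the standard Gaussian tail function.

\begin{theorem}[\cite{HMTU}]\label{thm:old}
Let $g(u)=uG$ be a polarizing binary linear kernel and let $W$ be a binary symmetric-output channel with $0<R<I(W)<1$. For any $f(n)=o(\sqrt n)$,
\[
\lim_{n\to\infty}\PP\Bigl(Z(W_n)\le2^{-\ell^{nE(g)+\sqrt{nV(g)}Q^{-1}(R/I(W))+f(n)}}\Bigr)=R.
\]
\end{theorem}

The same paper gives a companion statement for $1-Z(W_n)$, under an ordering assumption on the partial distances of a dual matrix. Mori and Tanaka \cite{MT14} extended the analysis to matrices over finite fields. We follow them in measuring the useless extreme by total variation.

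For general kernels, the closest published result is \cite[Theorem 19]{MT10}. It places the first-order exponent between $\frac1\ell\sum_i\log_\ell D^{(i)}_{\min}$ and $\frac1\ell\sum_i\log_\ell D^{(i)}_{\max}$. Here $D^{(i)}_{\min}=D_i$ and $D^{(i)}_{\max}$ are the smallest and largest one-step partial distances over pairs of symbols. These bounds agree for binary kernels and for matrices over $\FF_q$, and it is remarked in \cite{MT10} that the underlying estimates extend to the rate-dependent term. When the bounds differ, no sum of independent variables is available, and the proof of Theorem~\ref{thm:old} does not apply. Tradeoffs in which the rate approaches capacity with the block-length are studied in \cite{MHU,WD}; we keep the rate fixed.

Section~\ref{sec:main} states our results and Section~\ref{sec:proof} proves them. Section~\ref{sec:sel} draws a consequence for the choice of indices. The Appendix treats the first $O(\log n)$ steps of the process. Logarithms without a subscript are in base $2$.

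\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $g$ be a polarizing kernel. Then $E(g)$, $V(g)$, $E^\perp(g)$ and $V^\perp(g)$ exist, and the following hold with a constant $y_0=y_0(q)$.
\begin{enumerate}
\item Suppose that $E(g)>0$. Then $V(g)>0$, and for every channel $W$ with $Z_{a,a'}(W)>0$ for all $a,a'$,
\[
\sup_{y\ge y_0}\left|\PP\bigl(Z(W_n)\le2^{-\ell^y}\bigr)-I(W)\,Q\Bigl(\frac{y-nE(g)}{\sqrt{nV(g)}}\Bigr)\right|\longrightarrow0 .
\]
\item Suppose that $E^\perp(g)>0$. Then $V^\perp(g)>0$, and for every channel $W$ whose output distributions $W(\cdot|a)$, $a\in\cX$, are linearly independent,
\[
\sup_{y\ge y_0}\left|\PP\bigl(T(W_n)\le2^{-\ell^y}\bigr)-(1-I(W))\,Q\Bigl(\frac{y-nE^\perp(g)}{\sqrt{nV^\perp(g)}}\Bigr)\right|\longrightarrow0 .
\]
\item If $E(g)$ and $E^\perp(g)$ are both positive, then each supremum is $O(\log n/\sqrt n)$ under its respective condition on $W$. The implied constant depends on $g$ and $W$.
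\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sc}
Under the assumptions of the first part of Theorem~\ref{thm:main}, for fixed $0<R<I(W)$,
\[
\log_\ell\bigl(-\log\PP_e^{\rm SC}(\ell^n,R)\bigr)=nE(g)+\sqrt{nV(g)}\,Q^{-1}\Bigl(\frac R{I(W)}\Bigr)+o(\sqrt n).
\]
If also $E^\perp(g)>0$, the remainder is $O(\log n)$.
\end{corollary}

{\em Discussion:} A binary channel with $0<I(W)<1$ meets both channel conditions, and a polarizing matrix has both exponents positive (see the remarks ending Section~\ref{sec:pmain}). For binary channels $T^2/2\le1-Z\le T$, so replacing $T$ by $1-Z$ shifts $y$ by $O(1)$. Theorem~\ref{thm:main} therefore contains both parts of the theorem of \cite{HMTU}. It removes the restrictions to binary inputs, linear kernels and symmetric channels, and its third part replaces the remainder $o(\sqrt n)$ by $O(\log n)$. The same remarks explain what happens when an exponent vanishes or a channel condition fails.

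The next result shows that long words are needed in the definition of the exponents.

\begin{theorem}\label{thm:two}
For every integer $r\ge4$ and every prime $p\ge2^r$, there is a polarizing kernel $g$ of size $\ell=2$ on an alphabet of size $p^{(r+1)2^r}$ with
\[
E(g)\ge\frac{r-1-\log(r+1)}{r+1}>0\qquad\text{and}\qquad E^\perp(g)>0 .
\]
\end{theorem}

{\em Discussion:} All three parts of Theorem~\ref{thm:main} apply to these kernels, and their exponents tend to $1$ as $r$ grows. In contrast, for $\ell=2$ the lower bound of \cite{MT10} never exceeds $1/2$, since $D_0=1$ and $D_1\le2$. Nasser \cite{Nas} proved that kernels of the form $(u_0*u_1,u_1)$, for a binary operation $*$, have exponent at most $1/2$. Thus his bound does not extend to all kernels of size two.

\section{Proof of the Main Results}\label{sec:proof}
\subsection{Preliminaries}
The two parts of Theorem~\ref{thm:main} are proved together. For each we define a compact set of \emph{tests} $\tau$, a channel parameter $\gamma_\tau\in[0,1]$, a distance $d_w(\tau)$, and a quantity $\mu$.

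\emph{Case 1.} A test is a pair $\tau=(a,a')$ of distinct symbols. Let $\gamma_\tau=Z_{a,a'}$ and $\mu=I$. Let $d_w(\tau)$ be the least $d_H(x,x')$ subject to $S_w(x)=S_w(x')$, $U_w(x)=a$ and $U_w(x')=a'$.

\emph{Case 2.} A test is a function $\tau=f:\cX\to\mathbb R$ with $\EE f=0$ and $\EE|f|=1$ under the uniform distribution. Let $\gamma_f(W)=\EE\bigl|\EE[f(X)|Y]\bigr|$ for a single use of $W$, and let $\mu=1-I$. Let $d_w(f)$ be the least $|J|$ for which $\EE[f(U_w)|S_w,X_J]$ is not identically zero.

In both cases put
\[
\gamma=\max_\tau\gamma_\tau,\qquad \ug=\min_\tau\gamma_\tau,\qquad D_w=\min_\tau d_w(\tau),\qquad \oD_w=\max_\tau d_w(\tau).
\]
In Case 2 this $D_w$ is $D^\perp_w$, and we omit the symbol $\perp$ until Section~\ref{sec:ptwo}. In Case 1, $\gamma=Z$. In Case 2, $\gamma=T$, because every test is a convex combination of the tests $\frac q2(1_a-1_{a'})$. In either case the condition on $W$ in Theorem~\ref{thm:main} says that $\ug(W)>0$. The process $\mu(W_n)$ is a martingale, and \eqref{eq:std} gives
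\begin{equation}\label{eq:mu}
\gamma^2/C\le1-\mu\le C\gamma .
\end{equation}
From now on, $c$ and $C$ denote positive constants that may change between occurrences.

The first lemma extends the one-step bounds of \cite{KSU,MT10} to words. What matters is that the loss per unit of distance in \eqref{eq:up} and \eqref{eq:low} is only exponential in the length of the word.

\begin{lemma}\label{lem:word}
Let $K=2\ell q^\ell$. For every kernel, channel $W$, test $\tau$ and word $w$ of length $k$,
\begin{align}
\gamma_\tau(W^w)&\le\bigl(K^k\gamma(W)\bigr)^{d_w(\tau)},\label{eq:up}\\
\gamma(W^w)&\ge\bigl(K^{-k}\ug(W)\bigr)^{D_w},\label{eq:low}\\
\ug(W^w)&\ge c_w\,\ug(W)^{\oD_w},\label{eq:lowmin}
\end{align}
where $c_w>0$ does not depend on $W$.
\end{lemma}
\begin{IEEEproof}
The case $k=0$ is trivial. Let $k\ge1$, $N=\ell^k$, $d=d_w(\tau)$, $\gamma=\gamma(W)$ and $\ug=\ug(W)$.

\emph{Case 1.} We have $W^w(y,s|a)=q^{1-N}\sum_x\prod_jW(y_j|x_j)$, summed over the $x$ with $U_w(x)=a$ and $S_w(x)=s$. There are $q^{N-1}$ vectors with $U_w(x)=a$, and each has at most $(qN)^t$ vectors at distance $t$. Subadditivity of the square root gives $Z_{a,a'}(W^w)\le\sum_{t\ge d}(qN\gamma)^t$. If $2qN\gamma\le1$, this sum is at most $(2qN\gamma)^d$. Otherwise $(2qN\gamma)^d$ is a trivial upper bound. This proves \eqref{eq:up}.

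Keeping a single term of each sum shows that, whenever $S_w(x)=S_w(x')$,
\begin{equation}\label{eq:pair}
Z_{U_w(x),U_w(x')}(W^w)\ge q^{-N}\prod_jZ_{x_j,x'_j}(W).
\end{equation}
For such $x,x'$ we claim that the left side is also at least $(q^{-\ell k}\ug)^{d_H(x,x')}$. This is clear if $k=0$ or $x=x'$. Otherwise apply \eqref{eq:pair} to the last letter only, and use induction on $k$ in the $\ell$ blocks. The result is the lower bound $q^{-\ell}(q^{-\ell(k-1)}\ug)^{d_H(x,x')}$, which suffices since $d_H(x,x')\ge1$. The claim gives \eqref{eq:low} and \eqref{eq:lowmin}.

\emph{Case 2.} For $F:\cX^N\to\mathbb R$ write $\|F\|_W=\EE|\EE[F(X)|Y]|$. We use the Hoeffding decomposition
\[
F=\sum_JF^J,\qquad F^J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\EE[F|X_{J'}].
\]
Since $\EE[\EE[F|X_{J'}]|Y]=\EE[F|Y_{J'}]$, Jensen's inequality gives
\begin{equation}\label{eq:h1}
\EE|F^J|\le2^{|J|}\EE|F|,\qquad \|F^J\|_W\le2^{|J|}\|F\|_W .
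\end{equation}
The function $F^J$ depends only on $x_J$ and has mean zero in each of these variables. Passing the variables through $W$ one at a time, we get
\begin{equation}\label{eq:h2}
\ug^{|J|}\,\EE|F^J|\le\|F^J\|_W\le\gamma^{|J|}\,\EE|F^J| .
\end{equation}
Now let $F_s=f(U_w)1\{S_w=s\}$. Then $\gamma_f(W^w)=\sum_s\|F_s\|_W$ and $\sum_s\EE|F_s|=1$, and $F_s^J=0$ for $|J|<d$. Hence $\gamma_f(W^w)\le\sum_{t\ge d}(2N\gamma)^t$, and \eqref{eq:up} follows as in Case 1.

In the other direction, \eqref{eq:h1} and \eqref{eq:h2} give, for every $J$,
\begin{equation}\label{eq:h3}
\gamma_f(W^w)\ge(\ug/2)^{|J|}\sum_s\EE|F_s^J| .
\end{equation}
If $J$ attains the minimum defining $d_w(f)$, then $F^J_s=\EE[F_s|X_J]$, and the last sum equals $\EE|\EE[f(U_w)|S_w,X_J]|>0$. So $\max_{|J|\le\oD_w}\sum_s\EE|F_s^J|$ is a positive continuous function of the test $f$. Compactness gives \eqref{eq:lowmin}.

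For \eqref{eq:low} we need an explicit bound. We claim that, for every $J$, the observation $(S_w,X_J)$ has a statistic $O$, sufficient for $U_w$, such that all probabilities $\PP(U_w=a,O=o)$ are integer multiples of $q^{-1-(\ell-1)k|J|}$. If $J$ is empty, take $O$ constant. The case $k=0$ is also immediate. Otherwise let $i$ be the last letter of $w$, and let $O$ consist of $u_0^{i-1}$ and the statistics of the $\ell$ blocks. It is sufficient because the blocks are independent. Its joint probabilities with $U_w$ are sums of products of the probabilities for the blocks. So they are multiples of $q^{-\ell-(\ell-1)(k-1)|J|}$, which proves the claim because $|J|\ge1$.

Choose $J$ of size $D_w$ such that $U_w$ is not independent of $(S_w,X_J)$. For some test $f=\frac q2(1_a-1_{a'})$, this $J$ attains $d_w(f)$. The sum in \eqref{eq:h3} is then
\[
\frac q2\sum_o\bigl|\PP(U_w=a,O=o)-\PP(U_w=a',O=o)\bigr|.
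\]
It is nonzero, so by the claim it is at least $q^{-\ell kD_w}$. This proves \eqref{eq:low}.
\end{IEEEproof}

The ratio of $\log\ug$ to $\log\gamma$ can be arbitrarily large. For a polarizing kernel, however, a short word always removes this imbalance.

\begin{lemma}\label{lem:reset}
Let $g$ be polarizing. There are $k_0\ge1$ and $c>0$ such that for every channel $W$, some word $w$ of length at most $k_0$ satisfies
\[
\ug(W^w)\ge c\,\gamma(W)^{\ell^{k_0}}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Case 1.} For a pair $\tau=(a,a')$, let $W_\tau$ be the deterministic channel that merges $a$ with $a'$ and reveals every other symbol. Since $I(W_\tau)<1$ and $g$ is polarizing, some word $w=w(\tau)$ has $T(W_\tau^w)<1$. Any two inputs $b,b'$ of $W^w_\tau$ then have a common output. That is, there are $x,x'$ with $S_w(x)=S_w(x')$, $U_w(x)=b$ and $U_w(x')=b'$, such that $\{x_j,x'_j\}=\{a,a'\}$ wherever $x_j\ne x_j'$. By \eqref{eq:pair}, every channel $W$ satisfies $\ug(W^w)\ge(Z_{a,a'}(W)/q)^{\ell^{|w|}}$. There are finitely many pairs, and we use the one attaining $Z(W)$.

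\emph{Case 2.} Let $\Phi$ be the compact set of mean-zero functions $\phi$ on $\cX$ with $\max|\phi|=1$. With $F_s$ as above, define the continuous function
\[
m_w(\phi)=\min_f\max_{s,J}\Bigl|\EE\Bigl[F_s(X)\prod_{j\in J}\phi(X_j)\Bigr]\Bigr| .
\]
The channel $W_\phi(y|a)=(1+y\phi(a))/2$, $y=\pm1$, has $I(W_\phi)>0$. Hence some $W_\phi^w$ is so close to perfect that the confusion matrix of its maximum-likelihood decoder is invertible. For this $w$ and every test $f$,
\[
0<\gamma_f(W_\phi^w)=\sum_{s,y}\Bigl|\EE\Bigl[F_s(X)\prod_j\frac{1+y_j\phi(X_j)}2\Bigr]\Bigr| .
\]
Expanding the product shows that $m_w(\phi)>0$. By compactness of $\Phi$, there are $k_0$ and $c>0$ with $\max_{|w|\le k_0}m_w(\phi)\ge c$ for all $\phi\in\Phi$.

Now let $W$ have $T(W)>0$, attained at $a,a'$. Let $h(y)$ be the sign of $W(y|a)-W(y|a')$. Write $\EE[h(Y)|X=\cdot\,]=\bar h+\theta\phi$, with $\bar h$ constant, $\theta>0$ and $\phi\in\Phi$. Comparing the values at $a$ and $a'$ gives $\theta\ge T(W)$. Since $|h-\bar h|\le2$, for all $f,s,J$ we have
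\[
\gamma_f(W^w)\ge\Bigl|\EE\Bigl[F_s(X)\prod_{j\in J}\frac{h(Y_j)-\bar h}2\Bigr]\Bigr|
=\Bigl(\frac\theta2\Bigr)^{|J|}\Bigl|\EE\Bigl[F_s(X)\prod_{j\in J}\phi(X_j)\Bigr]\Bigr| .
\]
Thus $\ug(W^w)\ge(T(W)/2)^{\ell^{|w|}}m_w(\phi)$, and the lemma follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}
The plan is as follows. As in \cite{HMTU}, a prefix of length $O(\log n)$ decides which extreme the process approaches. After that prefix, Lemma~\ref{lem:word} lets us replace $-\log\gamma(W_n)$ by the partial distance of the remaining word. The logarithm of this distance need not be a sum of independent terms. Lemma~\ref{lem:reset} will show that it is additive up to an error with exponential tails, and this is enough for a Gaussian approximation.

\begin{lemma}\label{lem:cond}
For a polarizing kernel, the following hold.
\begin{itemize}
\item[(c1)] $1\le D_w\le\oD_w\le\ell^{|w|}$.
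\item[(c2)] $D_uD_w\le D_{uw}\le\oD_uD_w$ and $\oD_{uw}\le\oD_u\oD_w$.
\item[(c3)] For every $u$, some $w$ of length $k_0$ satisfies $\oD_{uw}\le\ell^{2k_0}D_u$.
\item[(c4)] For every $k$, some $u$ of length $k$ satisfies $D_u=1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Property (c1) is clear. For $0<z<1$, let $\mathsf E_z$ be the $q$-ary erasure channel with erasure probability $z$ in Case 1 and $1-z$ in Case 2. It has $\gamma=\ug=1-\mu=z$. By Lemma~\ref{lem:word}, for fixed $u$ and $z\to0$,
\[
\gamma(\mathsf E_z^u)=\Theta(z^{D_u}),\qquad \ug(\mathsf E_z^u)=\Theta(z^{\oD_u}).
\]
Apply \eqref{eq:up}--\eqref{eq:lowmin} to the channel $\mathsf E^u_z$ and the word $w$, and compare powers of $z$. This gives (c2).

Next apply Lemma~\ref{lem:reset} to $\mathsf E_z^u$. One word $w$ works along a sequence $z\to0$, so $\oD_{uw}\le\ell^{k_0}D_u$. Extending $w$ to length $k_0$ and using (c1) and (c2) gives (c3).

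Finally, $z=\ell^{-k}\sum_{|u|=k}(1-\mu(\mathsf E_z^u))$. If all these words had $D_u\ge2$, the right side would be $O(z^2)$ by \eqref{eq:mu}. This proves (c4).
\end{IEEEproof}

Central limit theorems for subadditive processes and for random monotone maps appear in \cite{Ish,Mer}, and halving recursions of the kind below are familiar from the contraction method \cite{NR}. We need a rate of convergence and a positive variance, and we derive both from (c1)--(c4).

\begin{lemma}\label{lem:clt}
Assume (c1)--(c4). Let $\Lambda_n=\log_\ell D_{B_0^{n-1}}$ and $\sigma_n^2=\VV[\Lambda_n]$. There are $E,V\ge0$ with
\begin{equation}\label{eq:mom}
nE-C\le\EE\Lambda_n\le nE,\qquad |\sigma_n-\sqrt{nV}|\le C .
\end{equation}
In particular, $E>0$ if and only if $D_w>1$ for some $w$. If $E>0$, then $V>0$ and
\[
\sup_y\Bigl|\PP(\Lambda_n\ge y)-Q\Bigl(\frac{y-nE}{\sqrt{nV}}\Bigr)\Bigr|=O\Bigl(\frac{\log n}{\sqrt n}\Bigr).
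\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Approximate additivity.} Let $\rho_n=\log_\ell\oD_{B_0^{n-1}}-\Lambda_n$. By (c1) and (c2), $\rho_0=0$ and $\rho_{n+1}\le\rho_n+1$. By (c2) and (c3), given any $B_0^{n-1}$, we have $\rho_{n+k_0}\le2k_0$ with probability at least $\ell^{-k_0}$. If $\rho_n>(j+1)k_0$, this event has failed for each of the last $j$ blocks of length $k_0$. Hence
\begin{equation}\label{eq:tail}
\PP(\rho_n>(j+1)k_0)\le(1-\ell^{-k_0})^j\qquad\text{for all }n,j .
\end{equation}
For $n=n_1+n_2$, (c2) gives
\begin{equation}\label{eq:split}
\Lambda_n=\Lambda_{n_1}+\Lambda'_{n_2}+\Delta,\qquad0\le\Delta\le\rho_{n_1},
\end{equation}
where $\Lambda'_{n_2}$ is a copy of $\Lambda_{n_2}$ independent of $\Lambda_{n_1}$. Every moment of $\Delta$ is bounded uniformly in $n_1,n_2$.

\emph{Step 2: Moments.} By \eqref{eq:split}, $\EE\Lambda_n$ is superadditive and $\EE\Lambda_n+C$ is subadditive. Fekete's lemma gives the first half of \eqref{eq:mom}. The triangle inequality gives
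\begin{equation}\label{eq:sig}
\bigl|\sigma_{n_1+n_2}-(\sigma_{n_1}^2+\sigma_{n_2}^2)^{1/2}\bigr|\le C .
\end{equation}
So consecutive terms of the sequence $2^{-j/2}\sigma_{2^jn}$, $j\ge0$, differ by at most $C2^{-j/2}$. Its limit, say $\sqrt{v(n)}$, is within $C$ of $\sigma_n$. Applying \eqref{eq:sig} to $2^jn_1$ and $2^jn_2$ shows that $v$ is additive. Thus $v(n)=nV$, and \eqref{eq:mom} is proved.

Let a tilde denote centering. From now on we use \eqref{eq:split} with $n\ge2$ and $n_1=\lfloor n/2\rfloor$, so that $n_1,n_2\ge n/3$ and $n_1^2+n_2^2\le5n^2/9$. We have
\[
\|\tilde\Lambda_n\|_4\le\bigl(\|\tilde\Lambda_{n_1}\|_4^4+\|\tilde\Lambda_{n_2}\|_4^4+6\sigma_{n_1}^2\sigma_{n_2}^2\bigr)^{1/4}+C.
\]
Induction gives $\|\tilde\Lambda_n\|_4\le C'\sqrt n$ for a sufficiently large $C'$.

\emph{Step 3: Positive variance.} Assume $E>0$. By (c3) and (c4), for each $k\ge k_0$ there is a word $z$ of length $k$ with $\oD_z\le\ell^{2k_0}$. By (c2), $D_{uzw}\le\ell^{2k_0}\oD_uD_w$. Condition on a specified block of $k$ consecutive letters being $z$. By \eqref{eq:mom} and \eqref{eq:tail}, the conditional mean of $\Lambda_n$ is at most $(n-k)E+C$, with $C$ independent of $k$. For a fixed large $k$, this is at most $\EE\Lambda_n-1$.

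The conditional expectation of $\tilde\Lambda_n$ given that block therefore has variance at least $\ell^{-k}$. Centered functions of disjoint blocks are orthogonal. Bessel's inequality gives $\sigma_n^2\ge\lfloor n/k\rfloor\ell^{-k}$, so $V>0$.

\emph{Step 4: Characteristic functions.} Put
\[
\varphi_n(\xi)=\EE e^{i\xi\tilde\Lambda_n},\qquad\psi_n(\xi)=e^{-\sigma_n^2\xi^2/2},\qquad e_n=|\varphi_n-\psi_n|.
\]
Let $\Sigma=\tilde\Lambda_{n_1}+\tilde\Lambda'_{n_2}$ and $\delta=\sigma_n^2-\sigma_{n_1}^2-\sigma_{n_2}^2=O(\sqrt n)$. The derivative of $e^{it}-1-it+t^2/2$ has modulus at most $t^2/2$. Evaluating this function at $\xi(\Sigma+\tilde\Delta)$ and at $\xi\Sigma$ gives
\[
\bigl|\varphi_n-\varphi_{n_1}\varphi_{n_2}+\delta\xi^2/2\bigr|\le|\xi|^3\,\EE\bigl[|\tilde\Delta|(|\Sigma|+|\tilde\Delta|)^2\bigr]\le Cn|\xi|^3,
\]
by the Cauchy--Schwarz inequality and Step 2. Also
\[
\bigl|\psi_n-\psi_{n_1}\psi_{n_2}+\delta\xi^2/2\bigr|\le C|\delta|n\xi^4 .
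\]
When $n\xi^2\le1$, subtraction gives $e_n\le e_{n_1}+e_{n_2}+Cn|\xi|^3$. Since $e_1\le C|\xi|^3$, iteration yields
\begin{equation}\label{eq:lowf}
e_n(\xi)\le Cn|\xi|^3\log(2n)\qquad\text{if }n\xi^2\le1 .
\end{equation}

We next find $\xi_0>0$ and $\theta<1$ such that
\begin{equation}\label{eq:highf}
|\varphi_n(\xi)|\le\theta\quad\text{and}\quad\psi_n(\xi)\le\theta\qquad\text{if }|\xi|\le\xi_0\text{ and }n\xi^2\ge1/4 .
\end{equation}
Take $\theta=(1+e^{-V/16})/2$. For small $\xi_0$, every $n$ in question has $\sigma_n^2\ge nV/2$, so $\psi_n\le e^{-V/16}$. If $n\xi^2\le1$, then \eqref{eq:lowf} gives $e_n\le C|\xi|\log(2/\xi^2)$, and \eqref{eq:highf} holds for small $\xi_0$. If $n\xi^2>1$, then $n_1\xi^2,n_2\xi^2\ge1/4$. By \eqref{eq:split} and induction on $n$, $|\varphi_n|\le\theta^2+C\xi_0$, which is at most $\theta$ for small $\xi_0$.

\emph{Step 5: Smoothing.} Let $n$ be large, and let $m=\Theta(\log n)$ be the least integer with $\theta^m\le1/n$. Cut $B_0^{n-1}$ into $m$ blocks of lengths $k_j\in\{k-1,k\}$, where $k=\lceil n/m\rceil$. Let $\Lambda^{(j)}$ and $\rho^{(j)}$ be computed from the $j$th block alone. By (c1) and (c2),
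\[
0\le\Lambda_n-\sum_j\Lambda^{(j)}\le\sum_j\rho^{(j)} .
\]
The $\rho^{(j)}$ are independent. By \eqref{eq:tail} and Chernoff's bound, their sum is at most $C\log n$ with probability at least $1-1/n$. By \eqref{eq:mom}, $\sum_j\Lambda^{(j)}$ has mean $nE+O(m)$ and standard deviation $\sqrt{nV}+O(\sqrt m)$. It therefore suffices to compare $\sum_j\Lambda^{(j)}$ with a Gaussian variable of the same mean and variance.

Esseen's smoothing inequality \cite[Section XVI.3]{Fel} bounds the uniform distance between these two distribution functions by
\[
\frac1\pi\int_{-\xi_0}^{\xi_0}\Bigl|\prod_j\varphi_{k_j}(\xi)-\prod_j\psi_{k_j}(\xi)\Bigr|\frac{d\xi}{|\xi|}+\frac C{\xi_0\sqrt n}.
\]
By \eqref{eq:highf}, the range $k\xi^2>1$ contributes $O(\theta^m\log n)=O(\log n/n)$. In the range $k\xi^2\le1$, \eqref{eq:lowf} gives $e_{k_j}\le Ck\xi^2\log(2k)/\sqrt k$. Hence $|\varphi_{k_j}|$ and $\psi_{k_j}$ are at most $e^{-ck\xi^2}$. Replacing one factor at a time, the two products differ by at most $Cn|\xi|^3(\log n)e^{-cn\xi^2}$. This range contributes $O(\log n/\sqrt n)$.
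\end{IEEEproof}

We can now finish the proof of Theorem~\ref{thm:main}. Its assertions about the exponents follow from Lemmas~\ref{lem:cond} and~\ref{lem:clt}. Assume $E>0$ and $\ug(W)>0$, and put $L_n=-\log\gamma(W_n)$ and $\kappa=\log K$. Lemma~\ref{lem:start} in the Appendix provides $m=O(\log n)$ such that the event
\[
\mathcal A=\{L_m\ge2\kappa n\}
\]
has probability at least $\mu(W)-\epsilon_n$. Here $\epsilon_n\to0$, and $\epsilon_n=O(1/n)$ if both exponents are positive. On $\mathcal A$ we have $\mu(W_m)\ge1-C2^{-n}$ by \eqref{eq:mu}. Since $\EE\mu(W_m)=\mu(W)$, it follows that
\begin{equation}\label{eq:A}
|\PP(\mathcal A)-\mu(W)|\le\epsilon_n+C2^{-n},\qquad \EE[\mu(W_m)1_{\mathcal A^c}]\le\epsilon_n+C2^{-n}.
\end{equation}
Choose $y_0$, using \eqref{eq:mu}, so that $L_n\ge\ell^{y_0}$ implies $\mu(W_n)\ge1/2$. For $y\ge y_0$, the martingale property gives
\begin{equation}\label{eq:Ac}
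\PP(\mathcal A^c,\ L_n\ge\ell^y)\le2\,\EE[\mu(W_n)1_{\mathcal A^c}]=2\,\EE[\mu(W_m)1_{\mathcal A^c}].
\end{equation}

Let $w=B_m^{n-1}$. Applying \eqref{eq:lowmin} one letter at a time gives $-\log\ug(W_m)\le C\ell^m$, where $C$ now depends on $W$. By \eqref{eq:up} and \eqref{eq:low}, on $\mathcal A$,
\begin{equation}\label{eq:comp}
D_w\le D_w(L_m-\kappa n)\le L_n\le D_w(C\ell^m+\kappa n).
\end{equation}
Thus $|\log_\ell L_n-\log_\ell D_w|\le C\log n$ on $\mathcal A$. The word $w$ is independent of $\mathcal A$ and has length $n-O(\log n)$. Lemma~\ref{lem:clt} now gives, uniformly in $y$,
\[
\PP(\mathcal A,\ L_n\ge\ell^y)=\PP(\mathcal A)\,Q\Bigl(\frac{y-nE}{\sqrt{nV}}\Bigr)+O\Bigl(\frac{\log n}{\sqrt n}\Bigr).
\]
Together with \eqref{eq:A} and \eqref{eq:Ac}, this bounds the supremum in Theorem~\ref{thm:main} by $3\epsilon_n+O(\log n/\sqrt n)$. All three parts follow.

For Corollary~\ref{cor:sc}, let $Z_*=\max_{w\in\mathcal I}Z(W^w)$. The derivative of $Q$ does not vanish at $Q^{-1}(R/I(W))$, so Theorem~\ref{thm:main} gives the stated expansions for $\log_\ell(-\log Z_*)$. By \eqref{eq:std} and \eqref{eq:sc}, $Z_*^2/C\le\PP_e^{\rm SC}\le C\ell^nZ_*$. Since $-\log Z_*$ grows exponentially in $n$, passing from $Z_*$ to $\PP_e^{\rm SC}$ changes the double logarithm by $O(1)$.

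\emph{Remark (binary and linear kernels):} If $q=2$, there is only one test up to order or sign, so $\oD_w=D_w$. The same equality holds for a matrix over $\FF_q$. In Case 1 it follows by scaling. In Case 2 it holds because $U_w$ is either independent of $(S_w,X_J)$ or determined by it. By (c2), $D_w$ is then a product over letters, and the one-step formulas for the exponents are recovered.

A matrix also splits $\mathsf E_z$ into erasure channels whose parameters average to $z$, and the $i$th parameter is at least $z$ if $D_i=1$. If all $D_i$ were $1$, this channel would never change. Hence a polarizing matrix has a positive exponent in both cases.

\emph{Remark (the hypotheses):} If $E=0$, then all $D_w$ equal $1$, and \eqref{eq:low} gives $\gamma(W_n)\ge K^{-n}\ug(W)$. Doubly exponential decay is then impossible when $\ug(W)>0$.

Suppose instead that $E>0$ but $\ug(W)=0$. By Lemmas~\ref{lem:word} and~\ref{lem:reset}, the process almost surely reaches a channel with $\gamma=0$ or with $\ug>0$, and each property persists. Let $p_0$ be the probability of the first alternative. Conditioning on $W_m$, applying Theorem~\ref{thm:main} and letting $m\to\infty$ gives
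\[
\PP\bigl(L_n\ge\ell^{nE+t\sqrt{nV}}\bigr)\longrightarrow p_0+(\mu(W)-p_0)Q(t).
\]
So in the limit, a degenerate channel only adds an atom of exactly perfect, or exactly useless, channels.

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:ptwo}
The construction spreads a Reed--Solomon kernel \cite{MT10} of size $M=2^r$ over $r$ binary steps. An additional register creates a second cycle, of length $r+1$, which makes the components of a symbol polarize together.

A symbol $x\in\cX=(\FF_p^M)^{r+1}$ consists of registers $x^1,\dots,x^r,x^*$, whose entries are numbered from $0$. For $a,b\in\FF_p^M$, let $s_0(a,b)$ and $s_1(a,b)$ be the first and second halves of $(a_0,b_0,a_1,b_1,\dots,a_{M-1},b_{M-1})$. Let $H=(\alpha_k^{\,j})_{0\le j,k<M}$ be a Vandermonde matrix with distinct $\alpha_k\in\FF_p$. Its row $0$ consists of ones. If $z\ne0$ and the first $v$ entries of $Hz$ vanish, then $z$ has at least $v+1$ nonzero entries.

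Define $g^{-1}(x_0,x_1)=(u_0,u_1)$ by
\[
u_i^{j+1}=s_i(x_0^j,x_1^j)\quad(1\le j<r),\qquad u_i^*=s_i(x_0^r,x_1^r),\qquad u_i^1=H(u_i^*+x_i^*).
\]
This is an $\FF_p$-linear bijection, so the maps $U_w$ and $S_w$ are $\FF_p$-linear. Read a word $v$ of length $r$ as an integer in binary. Following register $1$ through $r$ interleavings gives the following fact.
\begin{itemize}
\item[(R)] Cut $x$ into $M$ equal blocks $x^{(j)}$. The register $U_{uv}^*(x)$ lists, in some order, entry number $v$ of each of the $M$ vectors $U_u^1(x^{(j)})$. If $S_{uv}(x)=0$, then $S_u(x^{(j)})=0$ for all $j$, and the first $v$ entries of these vectors vanish.
\end{itemize}

\emph{The exponent.} Write $|\cdot|$ for the number of nonzero entries of a register, and $\mathrm{wt}(x)$ for the number of nonzero symbols of $x$. Let $a_w\le M$ be the least constant such that $|U_w^*(x)|\le a_w\,\mathrm{wt}(x)$ whenever $S_w(x)=0$.

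Consider a word $uiv$, where $i$ is a letter and $v$ has length $r$, and suppose that $S_{uiv}(x)=0$. For each block $x^{(j)}$ in (R), we have $U^1_{ui}(x^{(j)})=Hz$ with $|z|\le(a_{ui}+a_u)\,\mathrm{wt}(x^{(j)})$. If this block contributes a nonzero entry to $U^*_{uiv}(x)$, then $|z|\ge v+1$. Summing over the blocks gives
\[
a_{uiv}\le\frac{a_{ui}+a_u}{v+1}.
\]
Let $\bar a_n$ be the average of $a_w$ over words of length $n$, and let $\beta=2(r+1)/M<1$. Since $\sum_{j\le M}1/j\le r+1$, we have $\bar a_{n+r}\le\beta\max\{\bar a_n,\bar a_{n-1}\}$. Therefore $\bar a_n\le C\beta^{n/(r+1)}$.

Suppose that $w$ has length $n>r$ and $S_w(x)=0\ne U_w(x)$. Tracing a nonzero register backwards, we find a nonzero $*$-register at some level between $n-r$ and $n$. Hence $1/D_w\le\sum_ua_u$, summed over the prefixes $u$ of $w$ of those lengths. It follows that $\EE[1/D_{B_0^{n-1}}]\le C\beta^{n/(r+1)}$. By Jensen's inequality,
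\[
\frac1n\EE\bigl[\log D_{B_0^{n-1}}\bigr]\ge\frac{r-1-\log(r+1)}{r+1}-O(1/n).
\]

\emph{The all-zero words.} It remains to prove that $g$ is polarizing and that $E^\perp(g)>0$. Define $\pi(x)=(y_1,\dots,y_r,e)$, where $y_j$ is the sum of the first $2^{j-1}$ entries of $x^j$ and $e=e(x)$ is the sum of all entries of $x^*$. The definition of $g$ gives $\pi(u_0)=P_0\pi(x_0)+P_1\pi(x_1)$, where
\[
P_0(y,e)=(y_r+e,\,y_1,\dots,y_{r-1},\,y_r),\qquad P_1(y,e)=(y_r,\,y_1,\dots,y_{r-1},\,y_r).
\]
We use three properties of these maps.

First, $U_{0^{2r}}(x)$ is a linear function of the vectors $\pi(x_j)$. Indeed, all registers at level $2r$ are linear functions of the $*$-registers at levels $r,\dots,2r$. By (R), those registers list values of $y_1$ at levels $0,\dots,r$.

Second, for every nonzero linear functional $\xi$ on $\FF_p^{r+1}$, at least two of the four functionals $\xi P_iP_j$ are nonzero. Since $P_0$ is invertible, this is clear if $\xi P_1\ne0$. Otherwise $\xi$ is a multiple of $y_1-e$. Then $\xi P_0$ is a nonzero multiple of $e$, and $eP_0=eP_1=y_r$.

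Third, there is $k_2$ such that, for every vector with $e\ne0$, its images under the products of $k_2$ factors $P_0,P_1$ span $\FF_p^{r+1}$. To see this, let $b_1,\dots,b_r,b_*$ be the standard basis. The map $P_1$ acts by
\[
b_1\mapsto b_2\mapsto\dots\mapsto b_r\mapsto b_1+b_*\mapsto b_2 .
\]
The map $P_0-P_1$ sends $b_1+b_*$ to $b_1$, and sends the given vector to a nonzero multiple of $b_1$. These arrows form a strongly connected graph on the basis $b_1,\dots,b_r,b_1+b_*$, with cycles of lengths $r$ and $r+1$. Every vertex can therefore be reached from $b_1$ by a path of any sufficiently large length.

Now let $k=2r+2t+k_2$ with $t\ge1$. For a nonzero linear functional $\chi$ on $\cX$, write $\chi(U_{0^k}(x))=\sum_j\chi_j(x_j)$. The map $U_{0^{2r}}$ is onto, so the three properties, applied in order, show that
\begin{equation}\label{eq:many}
\#\{j:\chi_j(d)\ne0\}\ge2^t\qquad\text{for every }d\in\cX\text{ with }e(d)\ne0 .
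\end{equation}
In particular, $U_{0^k}$ is independent of every single coordinate of $X$. As $S_{0^k}$ is empty, this means that $D^\perp_{0^k}\ge2$.

Let $\omega$ be a primitive complex $p$th root of unity. If $\chi_j(a-a')\ne0$, then
\[
\EE\bigl|\EE[\omega^{\chi_j(X_j)}|Y_j]\bigr|\le1-c\sum_y\min\{W(y|a),W(y|a')\}\le1-\frac c2Z_{a,a'}(W)^2 .
\]
Multiply over $j$, use \eqref{eq:many}, and expand mean-zero functions in characters. We obtain
\begin{equation}\label{eq:kill}
T(W^{0^k})\le C\bigl(1-cZ_{a,a'}(W)^2\bigr)^{2^t}\qquad\text{if }e(a-a')\ne0 .
\end{equation}

\emph{Polarization.} Suppose that $\delta\le I(W)\le1-\delta$. By \eqref{eq:std}, $Z_{a,a'}(W)\ge\delta/C$ for some $a\ne a'$. Let $x=(a-a',0,\dots,0)$, of the appropriate length at each level. Choose letters successively so that the word $w_n$ of length $n$ has $S_{w_n}(x)=0$ and $d_n=U_{w_n}(x)\ne0$. This is possible because $g$ is a linear bijection: at each step take the first $i$ with $u_i\ne0$.

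If $d_n^*$ vanished for all $r\le n\le2r$, then $d_n^1$ would vanish for $r<n\le2r$, and we would have $d_{2r}=0$. So $d_n^*\ne0$ for some $n$ in this range. By (R), this register has exactly one nonzero entry, and so $e(d_n)\ne0$. By \eqref{eq:pair}, the channel $W^{w_n}$ has two inputs with difference $d_n$ and Bhattacharyya parameter at least $c\delta$.

Applying \eqref{eq:kill} to $W^{w_n}$, we find a word $w$ with $I(W^w)\le\delta/2$ and with length at most a constant $k(\delta)$. Consequently, for any initial channel,
\[
\EE\bigl[(I(W_{n+k(\delta)})-I(W_n))^2\bigr]\ge2^{-k(\delta)}(\delta/2)^2\,\PP\bigl(\delta\le I(W_n)\le1-\delta\bigr).
\]
The left side tends to zero, since $I(W_n)$ is a bounded martingale. Hence $g$ is polarizing. Finally, $D^\perp_{0^k}\ge2$ and Lemma~\ref{lem:clt} give $E^\perp(g)>0$. This proves Theorem~\ref{thm:two}.

\section{Selection Rule of Indices}\label{sec:sel}
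For binary matrices, it was observed in \cite{HMTU} that only a short prefix of each index has to be chosen with regard to the channel. This remains true under the assumptions of the first part of Theorem~\ref{thm:main}. With $m=O(\log n)$ as in its proof, select the words $uw$ of length $n$ for which
\[
|u|=m,\qquad Z(W^u)\le2^{-2\kappa n},\qquad D_w\ge\ell^y .
\]
By \eqref{eq:comp}, every selected word has $Z(W^{uw})\le2^{-\ell^y}$. The selected fraction is $I(W)Q\bigl((y-nE(g))/\sqrt{nV(g)}\bigr)$, up to an error of the order given in Theorem~\ref{thm:main}.

The last condition does not involve $W$ and is easy to test. With $d_w(a,a)=0$, the definitions give
\[
d_{wi}(a,a')=\min_{u,v,v'}\sum_{j=0}^{\ell-1}d_w\bigl(g(u,a,v)_j,\,g(u,a',v')_j\bigr),
\]
where $u\in\cX^i$ and $v,v'\in\cX^{\ell-1-i}$. For a fixed kernel, $D_w$ is thus computed with $O(|w|)$ additions and comparisons. By \eqref{eq:mom}, the words of length $k$ determine $E(g)$ within $O(1/k)$ and $\sqrt{V(g)}$ within $O(1/\sqrt k)$.

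\appendix
\begin{lemma}\label{lem:start}
Let $g$ be polarizing, and suppose that $E>0$ in the case under consideration. There is $m=m(n)=O(\log n)$ such that, for every channel $W$,
\[
\PP(L_m\ge2\kappa n)\ge\mu(W)-\epsilon_n,\qquad0\le\epsilon_n\to0 .
\]
If $E(g)$ and $E^\perp(g)$ are both positive, one can take $\epsilon_n=O(1/n)$.
\end{lemma}
{\em Remark:} Step 1 below is a quantitative form of the arguments of \cite{AT09,Tal}. Steps 2 and 3 follow the scheme of \cite{BGNRS}, with compactness supplying the estimate away from the extremes.

\begin{IEEEproof}
\emph{Step 1: Growth from a large initial value.} By Lemma~\ref{lem:clt}, some word $z$, of length $k_1$ say, has $D_z\ge2$. Group the letters into blocks of length $k_1$. Let $\Pi_j=2^{N_j}$, where $N_j$ counts the occurrences of $z$ among the first $j$ blocks. By \eqref{eq:up},
\[
L_{(j+1)k_1}\ge\frac{\Pi_{j+1}}{\Pi_j}(L_{jk_1}-\kappa k_1),
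\qquad\text{and hence}\qquad
L_{jk_1}\ge\Pi_j\Bigl(L_0-\kappa k_1\sum_{i\ge0}\Pi_i^{-1}\Bigr).
\]
The last sum equals $\sum_{t\ge0}2^{-t}G_t$, where the $G_t$ are identically distributed geometric waiting times. By convexity it has a finite exponential moment. If $L_0\ge2$, the bracket is therefore at least $1$, except with probability $C2^{-cL_0}$. Chernoff's bound for $N_j$ now gives $\eta>0$ such that, for all channels and all multiples $t$ of $k_1$,
\[
\PP(L_t<2^{\eta t})\le C2^{-\eta L_0}+C2^{-\eta t}.
\]
Apply this bound with initial channel $W_t$. For every $\lambda>0$,
\begin{equation}\label{eq:boot}
\PP(L_{2t}\ge2^{\eta t})\ge\PP(L_t\ge\lambda)-C2^{-\eta\lambda}-C2^{-\eta t}.
\end{equation}
Take $m=2t$ and $t=k_1\lceil A\log n\rceil$, with $A$ so large that $2^{\eta t}\ge2\kappa n$. By polarization and \eqref{eq:mu}, $\liminf_t\PP(L_t\ge\lambda)\ge\mu(W)$ for every fixed $\lambda$. Letting $n$ and then $\lambda$ tend to infinity proves the first assertion.

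\emph{Step 2: Polarization is uniform in $W$.} Let $\Psi_k(W)=\EE[I(W_k)(1-I(W_k))]$. By concavity and polarization, $\Psi_k(W)$ decreases to zero. On the compact set of channels with a given finite output alphabet, $\Psi_k$ is continuous. By Dini's theorem, the convergence is uniform on that set.

Given $\varepsilon>0$ and any $W$, quantize the posterior distribution of the input. This gives a degraded channel $W'$ with $I(W)-I(W')\le\varepsilon$, whose output alphabet depends only on $q$ and $\varepsilon$. Degradation is preserved by the transforms, so $\EE|I(W_k)-I(W'_k)|=I(W)-I(W')$. Hence $|\Psi_k(W)-\Psi_k(W')|\le\varepsilon$. It follows that $\sup_W\Psi_k(W)\to0$.

\emph{Step 3: Exponential convergence.} Assume that both exponents are positive, and let $h=\min\{Z,T\}$. By (c2), we may take the words $z$ for the two cases to have the same length $k_1$. Put $K_1=K^{k_1}$ and $\nu=\ell^{-k_1}$. By \eqref{eq:up}, $h(W^w)\le K^{|w|}h(W)$ for every $w$. Moreover, $h(W^z)\le K_1^2h(W)^2$ for one of the two words $z$.

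Choose $\alpha>0$ with $(1-\nu)K_1^\alpha\le1-\nu/2$, and then $\delta>0$ with $(K_1^2\delta)^\alpha\le1/4$. If $h(W)\le\delta$, then
\begin{equation}\label{eq:contr}
\EE[h(W_k)^\alpha]\le(1-\nu/4)\,h(W)^\alpha
\end{equation}
holds with $k=k_1$. By Step 2 and \eqref{eq:std}, there is a single $k_3\ge k_1$ such that \eqref{eq:contr} holds with $k=k_3$ whenever $h(W)>\delta$.

Let $u_t\le K^{\alpha t}$ be the least constant with $\EE[h(W_t)^\alpha]\le u_th(W)^\alpha$ for all $W$. For $t\ge k_3$ we have $u_t\le(1-\nu/4)\max\{u_{t-k_1},u_{t-k_3}\}$, so $u_t$ decays exponentially. By Markov's inequality, there is $\eta'>0$ with
\[
\PP(h(W_t)>2^{-\eta't})\le C2^{-\eta't}.
\]
If $h(W_t)\le2^{-\eta't}$ but $L_t<\eta't$, then $W_t$ is near the opposite extreme, and $\mu(W_t)\le C2^{-\eta't}$ by \eqref{eq:std}. Therefore
\[
\mu(W)=\EE\mu(W_t)\le\PP(L_t\ge\eta't)+C2^{-\eta't}.
\]
Using \eqref{eq:boot} with $\lambda=\eta't$ and a sufficiently large $A$ gives $\epsilon_n=O(1/n)$.
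\end{IEEEproof}

\end{document}
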